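# Sharp limits of yield rate thresholding in patch foraging decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard Bayesian account of patch leaving has a forager depart once its estimate of the current yield rate falls to a threshold. This rule is known to be suboptimal in general, and we determine how much it can lose. We consider randomly searched, depleting patches that are never revisited and whose food counts are drawn independently from a known prior. The answer depends on one number $\Lambda$, comparable to the smaller of the largest food count and the ratio of depletion time to travel time. As $\Lambda\to\infty$, the worst-case ratio of the optimal reward rate to that of the best threshold is $(1+o(1))\log\Lambda$ with two patch types. With three or more it is $(c_*+o(1))\sqrt\Lambda$, for an explicit constant $c_*\approx0.1284$. The same laws hold for the best rule that never leaves a patch whose estimated rate exceeds that of a fresh one. In contrast, a linear evidence accumulator with two parameters tuned to the environment earns at least a third of the optimal rate for every prior and travel time, and at least half if it resets at the first encounter.

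## I. Introduction

An animal feeding in a patch must decide when to give it up. If it knows its current intake rate, the marginal value theorem (MVT) tells it to leave when that rate drops to the environmental average [1]. When food comes in randomly encountered chunks and patches differ, the rate has to be inferred. The natural Bayesian version of the MVT then applies a threshold to the posterior mean rate [2,3]. We call this the *estimator rule*.

Kilpatrick, Davidson and El Hady [2] use this rule for binary depleting environments. In their simulations it nearly matches a forager that is told each patch's type. They caution, however, that a scalar estimate discards information, and they leave its optimality among all strategies unsettled (Secs. IV B and VI D of [2]).

Earlier work shows that marginal rules can fail. Oaten [4] found that a rule derived from a deterministic model can do arbitrarily badly in a stochastic one. McNamara [5] showed that the optimal decision depends on a patch's future potential. Optimal rules have since been computed, and compared with simpler ones, for particular priors [6–9]. To our knowledge, no previous work gives the worst-case loss of an optimally tuned estimator rule, even in order of magnitude.

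Our aim is to find this loss in the depleting model of [2]. We take three steps:

- We construct environments with two and three patch types that defeat every threshold.
- We prove matching guarantees, including the leading constants, over all two-type priors and over all priors.
- We analyze a mechanistic accumulator that keeps no posterior.

These lead to the following conclusions:

- When patches can be rich and travel is fast, the worst-case loss grows logarithmically with two patch types and as a square root with three. Further types do not change the leading term.
- The loss comes from refusing to leave a patch that looks better than a fresh one. Time-dependent thresholds that retain this property do not improve the leading term.
- In every environment of the model, a tuned accumulator comes within a constant factor of the optimum.

## II. Sequential updating foraging model

### A. Full model

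Each patch initially holds $m\in\{0,\dots,M\}$ chunks, drawn independently from a known prior $p_0$ with mean $\mu>0$. Each chunk is found after an independent exponential time of rate $\rho$. We measure time in units of $1/\rho$, so our travel time $\tau>0$ is the $\rho\tau$ of [2]. After $K(t)$ encounters, the yield rate is $\lambda(t)=m-K(t)$. The first encounter time is $t_1$. We regard the encounter process as defined for all $t$, even after the forager has left.

A *rule* is a stopping time $T$ of the encounter history with finite mean. Its long term reward rate, and the optimal rate, are

$$\mathcal R(T)=\frac{\mathbb EK(T)}{\mathbb ET+\tau},\qquad R=\sup_T\mathcal R(T).$$

Randomizing among rules cannot raise this supremum. With $\tilde\lambda(t)$ the posterior mean of $\lambda(t)$,

$$\mathbb EK(T)=\mathbb E\int_0^T\lambda\,dt=\mathbb E\int_0^T\tilde\lambda\,dt=\mu-\mathbb E\tilde\lambda(T).\tag{1}$$

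In particular, $0<R\le M$ and $R\tau\le\mu$.

Given $K(t)=k$, the posterior is proportional to $p_0(m)\frac{m!}{(m-k)!}e^{-mt}$ on $m\ge k$ [2,3]. Thus $\tilde\lambda(t)=\ell_{K(t)}(t)$ for continuous deterministic functions $\ell_k$. An encounter replaces the posterior mean $\mathbb E\lambda$ by $\mathbb E[\lambda(\lambda-1)]/\mathbb E\lambda$, so

$$\ell_{k+1}(t)\ge\ell_k(t)-1.\tag{2}$$

We will also use *monotonicity under tilting*: when a distribution is reweighted by $e^{-mt}$, the mean of a nondecreasing function of $m$ is nonincreasing in $t$. Indeed, its derivative is minus its covariance with $m$. For example, $\ell_0(t)=\mathbb E[me^{-mt}]/\mathbb E[e^{-mt}]$ decreases from $\mu$, strictly unless $m$ is constant.

### B. Departure strategies

The estimator rule and its best rate are

$$T_\theta=\inf\{t\ge0:\tilde\lambda(t)\le\theta\},\qquad R_{\rm est}=\sup_{\theta>0}\mathcal R(T_\theta).$$

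Call a rule *loyal* if $\tilde\lambda(T)\le\mu$ almost surely, and let $R_{\rm loy}$ be the supremum of the rates of loyal rules. Every estimator rule is loyal. So is any rule using a time- or history-dependent threshold that never exceeds $\mu$. Hence $R_{\rm est}\le R_{\rm loy}\le R$.

Our results are expressed through

$$\Lambda=\max_{s>0}\frac{1-e^{-Ms}}{\tau+s},\qquad \kappa=\sqrt{\min(M,1/\tau)}.\tag{3}$$

We denote the maximizer by $s_\Lambda$. Clearly $\Lambda\le\kappa^2$, and taking $s=1/M$ gives $\Lambda\ge\kappa^2/4$. All asymptotic statements hold along any sequence of pairs $(M,\tau)$ with $\Lambda\to\infty$. We write $\log_+=\max(\log,0)$.

### C. Bounds on residence times and reward rates

**Lemma 1.** *Let $\sigma$ be a stopping time, and let $B$ be an event determined by time $\sigma$ on which $\sigma<\infty$. Then*

$$\mathbb E[(T_\theta-\sigma)_+\mid B]\le1+\log_+\frac{\mathbb E[m\mid B]}{\theta}.\tag{4}$$

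*If $\theta>1$ and $v>0$ is a fixed time, then*

$$\mathbb E[(T_\theta-v)_+\mid\text{history to }v]\le\log_+\frac{\tilde\lambda(v)}{\theta-1}.\tag{5}$$

*Proof.* Each remaining chunk survives a further time $t$ with probability $e^{-t}$, so $e^t\tilde\lambda(t)$ is a nonnegative martingale. The event $T_\theta>\sigma+t$ requires $\tilde\lambda(\sigma+t)>\theta$. By Markov's inequality, its probability given $B$ is at most $\min(1,e^{-t}\mathbb E[m\mid B]/\theta)$. Integrating over $t$ gives (4).

On $\{T_\theta>v\}$, Eq. (2) gives $\tilde\lambda(T_\theta)\ge\theta-1$. Optional stopping then bounds the conditional mean of $e^{T_\theta-v}$ by $\tilde\lambda(v)/(\theta-1)$. Jensen's inequality gives (5). ∎

**Lemma 2.** *In every environment,*

$$R/R_{\rm est}\le\big(1+\sqrt{R/\mu}\big)^2\le(1+\tau^{-1/2})^2.\tag{6}$$

*Proof.* For $0<\theta<\mu$, Eq. (1) shows that $\mathbb EK(T_\theta)$ is at least $\theta\,\mathbb ET_\theta$ and at least $\mu-\theta$. Since $R\tau\le\mu$, we get $R/\mathcal R(T_\theta)\le R/\theta+\mu/(\mu-\theta)$. Now minimize over $\theta$. ∎

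*Revealing the patch at the first encounter.* To bound $R$, imagine that the forager is told $m$ as soon as it finds one chunk. Define

$$P(t)=\mathbb E[1-e^{-mt}],\qquad D(t)=\mathbb E\min(t_1,t)=\int_0^t(1-P(u))\,du,$$

$$A(t)=\mathbb E[m(1-e^{-mt})],\qquad W(t)=\mathbb E[w(m)(1-e^{-mt})],$$

where $w(n)=1+\sum_{j=1}^{n-1}(1-R/j)_+$. Values at $t=\infty$ are limits. We have $W\le A$. Also $P\le\mu D$, because $P'/D'=\ell_0\le\mu$.

**Lemma 3.** *There is a $t_*\in(0,\infty]$ with*

$$W(t_*)\ge R\,(\tau+D(t_*)).\tag{7}$$

*Moreover, $R\tau\le\mathbb E[m;\,m>R]$.*

*Proof.* Any rule has a *waiting time* $t\in[0,\infty]$ at which it leaves if it has found nothing. Given $m=n$ and a first encounter, the expected further food minus $R$ times the further time is at most

$$\mathbb E\int_{t_1}^\infty(\lambda-R)_+\,du=w(n)-1.$$

Hence $\mathbb EK(T)-R\,\mathbb ET\le W(t)-RD(t)$. The left side has supremum $R\tau$, since nearly optimal rules satisfy $\mathbb ET+\tau\le2\mu/R$. The right side is continuous on $[0,\infty]$, possibly with value $-\infty$ at infinity, so it attains its maximum. This proves (7).

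Patches with $m=0$ make a nonpositive contribution to $W-RD$. Patches with $m=n\ge1$ contribute $(1-e^{-nt})(w(n)-R/n)$. This is at most $n$, and is nonpositive for $n\le R$, which gives the last claim. ∎

## III. Logarithmic loss in binary environments

In a homogeneous environment $\tilde\lambda=\lambda$. The threshold $\theta=R$ maximizes $\int_0^T(\lambda-R)\,dt$, so nothing is lost. A second patch type changes this.

**Theorem 1.** *Over priors on $\{0,\dots,M\}$ with at most two patch types, the suprema of $R/R_{\rm est}$ and $R/R_{\rm loy}$ both equal $(1+o(1))\log\Lambda$ as $\Lambda\to\infty$.*

### A. Rare high patches

Let $m=M$ with probability $p$, and $m=1$ otherwise. A second encounter identifies a high patch, and a loyal forager must then stay until at most $\mu$ chunks remain. Therefore

$$\mathbb ET\ge\Pr(K(T)\ge2)\sum_{\mu<j\le M-2}\frac1j.$$

Also $\Pr(K(T)\ge1)\le\mu\,\mathbb ET$, because $P\le\mu D$. Since $\mathbb EK(T)\le\Pr(K(T)\ge1)+M\Pr(K(T)\ge2)$, we obtain, for $\mu<M-2$,

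$$R_{\rm loy}\le\mu+\frac{M}{\log[(M-1)/(\mu+1)]}.\tag{8}$$

For comparison, wait up to $s$ for a first chunk and, if one is found, stay for a further time $\delta$. With $a=1-e^{-Ms}$, this rule shows that

$$R\ge\frac{paM(1-e^{-\delta})}{\tau+s+\delta(pa+s)}.\tag{9}$$

Take $p=(\log\Lambda)/\Lambda$, $\delta=(\log\Lambda)^{-1/2}$ and $s=s_\Lambda$, so that $\tau+s=a/\Lambda$. Then (9) gives $R\ge(1-o(1))M$. As $M\ge\Lambda$, Eq. (8) gives $R_{\rm loy}\le(1+o(1))M/\log\Lambda$. This proves the lower bound in Theorem 1.

As a finite example, take $M=1000$, $p=0.02$, $\tau=s=0.001$ and $\delta=1/2$. Then $R>563$, whereas $R_{\rm loy}<284$.

### B. General binary environments

Let the counts be $m_L<m_H$, with $p=\Pr(m=m_H)$ and $\Delta=m_H-m_L$. We need only consider environments with $R/R_{\rm est}>\log\Lambda$. For these, Lemma 2 gives $\mu=o(R)$. Since $R\le m_H$, it follows that $m_L=o(R)$, $p\to0$ and $\Delta\sim m_H$.

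Put $a=1-e^{-m_Ht_*}$. Then $W(t_*)\le\mu D(t_*)+pm_Ha$ and $D(t_*)\ge a/m_H$. By (7), $(R-\mu)(\tau+a/m_H)\le pm_Ha$, so eventually

$$R\le2pm_H\min(1/\tau,m_H).\tag{10}$$

Fix $\varepsilon\in(0,1)$ and use the threshold $\theta=m_L+\varepsilon p\Delta$. By (1), $\mathbb EK(T_\theta)\ge(1-\varepsilon)p\Delta$.

*Time in a high patch.* Since $\tilde\lambda\le m_H-K$, the mean residence time satisfies

$$\bar T_H\le\sum_{\theta<j\le m_H}\frac1j\le1+\log\frac{m_H}{\theta}\le2+\log\frac1{\varepsilon p}.$$

*Time in a low patch.* Let $\pi(t)$ be the posterior probability of the high type, and let $y=\log[\pi/(1-\pi)]$. Since $\tilde\lambda=m_L-K+\pi\Delta$, staying requires $y>\log(\varepsilon p)$. Initially $y\le\log(2p)$.

Between encounters, $y$ falls at rate $\Delta$. In a low patch with $j\ge1$ chunks left, it jumps up by $\log(1+\Delta/j)$ at rate $j$. The product $j\log(1+\Delta/j)$ increases with $j$, and is $o(m_H)$ for $j\le m_L$. The mean drift is thus at most $-(1-o(1))m_H$. There are no downward jumps, so optional stopping gives

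$$\bar T_L\le(1+o(1))\frac{\log(2/\varepsilon)}{m_H}.$$

*Reward rate.* By (10), both $R\tau$ and $R\bar T_L$ are $O_\varepsilon(pm_H)$, and $R/m_H\le\min(1,2p\kappa^2)$. Consequently

$$\frac R{\mathcal R(T_\theta)}\le\frac{R(\tau+\bar T_L+p\bar T_H)}{(1-\varepsilon)p\Delta}\le\frac{1+o(1)}{1-\varepsilon}\min(1,2p\kappa^2)\log\frac1p+O_\varepsilon(1).$$

Finally, $\min(1,2p\kappa^2)\log(1/p)\le\log(2\kappa^2)+1$. Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

## IV. Square-root loss with three or more patch types

Let $\phi(u)=1-u+u\log u$, and define

$$g=\max_{0<u\le1}u\phi(u)\approx0.1018,\qquad h=\max_{0<u\le1}u(u-1-\log u)\approx0.1619.$$

Denote the maximizers by $\alpha\approx0.2847$ and $\beta\approx0.2032$, respectively. Set $c_*=\sqrt{gh}\approx0.1284$.

**Theorem 2.**

*(a) For every prior on $\{0,\dots,M\}$ and every $\tau>0$, $R/R_{\rm est}\le5(1+\kappa)$.*

*(b) Over these priors, the suprema of $R/R_{\rm est}$ and $R/R_{\rm loy}$ both equal $(c_*+o(1))\sqrt\Lambda$ as $\Lambda\to\infty$. The same holds over priors with three patch types.*

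### A. Three patch types

We add a common middle type that acts as a trap. It yields about five times as fast as an average fresh patch, so a loyal forager must exploit it. However, it yields far more slowly than a search for the rare high type.

Fix $0<c<c_*$ and set

$$n=\Big\lceil\frac{\alpha M}{c\sqrt\Lambda}\Big\rceil,\qquad\Pr(m=M)=p=\frac{\alpha}{\phi(\alpha)\Lambda},\qquad\Pr(m=n)=\beta.$$

All other patches are empty. Since $M\ge\Lambda$, we have $n\to\infty$ and $n/M=O(\Lambda^{-1/2})$. Moreover, $\mu=(\beta+o(1))n$ and $pM^2\le c^2n^2/g$.

*Loyal foragers.* Take any loyal rule, with waiting time $t$. We bound the mean of $K(T)-nT$ in each patch type. In an empty patch it is nonpositive. In a high patch, concavity shows that it is at most

$$M(1-e^{-Mt})\le\frac{M^2}{n}(1-e^{-nt}).$$

In a middle patch it equals $-\mathbb E\int_0^TK\,du$. After the first encounter the posterior excludes $m=0$, so $\tilde\lambda\ge n-K$. The forager must therefore remain through every state with $j$ chunks left, $\mu<j<n$. Such a state lasts $1/j$ on average. The mean is thus at most

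$$-(1-e^{-nt})\sum_{\mu<j<n}\Big(\frac nj-1\Big)=-(1-e^{-nt})\,n\,[\beta-1-\log\beta+o(1)].$$

Averaging over types gives

$$\mathbb E[K(T)-nT]\le(1-e^{-nt})\,n\,[c^2/g-h+o(1)]\le0$$

for large $\Lambda$, uniformly over loyal rules. Hence $R_{\rm loy}\le n$.

*A forager that rejects middle patches.* Put $b=\Lambda^{1/8}/M$, $s=\min(s_\Lambda,b)$ and $a=1-e^{-Ms}$. Then

$$\tau+s\le(1+o(1))a/\Lambda.$$

This is immediate if $s=s_\Lambda$. Otherwise $a\to1$ and $\tau+s\le\tau+s_\Lambda\le1/\Lambda$.

The forager waits up to $s$ for a first chunk. If it finds one, it searches for a further time $b$. If that search produces at least two more chunks, it *commits* and stays for an additional time $\log(1/\alpha)$. Otherwise it leaves.

In a high patch, a first encounter leads to commitment with probability $1-o(1)$. Mean food per visit is therefore at least $(1-o(1))paM(1-\alpha)$.

The search of length $b$ takes mean time at most $b(pa+ns)=o(a/\Lambda)$, because $b\to0$ and $nb=O(\Lambda^{-3/8})$. Using $Ms\le a(1+Ms)$, the probability of committing to a middle patch is at most

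$$ns\,(nb)^2=O(a\Lambda^{-9/8})=o(a/\Lambda).$$

Since $1/(p\Lambda)+\log(1/\alpha)=(1-\alpha)/\alpha$, we conclude that

$$R\ge(1-o(1))\frac{paM(1-\alpha)}{a/\Lambda+pa\log(1/\alpha)}=(1-o(1))\,\alpha M.$$

Thus $R/R_{\rm loy}\ge(c-o(1))\sqrt\Lambda$. Letting $c\uparrow c_*$ proves the lower bound in Theorem 2(b).

### B. More patch types

For an arbitrary prior, we choose a waiting time long enough to keep travel costs under control, and short enough that most poor patches are left before they yield anything.

*Choice of threshold.* Fix $0<\eta\le1/2$. By Lemma 3,

$$A(1/R)\ge(1-e^{-1})\,\mathbb E[m;m>R]\ge R\tau/2.$$

There is therefore a unique $s\le1/R$ with $A(s)=\eta R\tau$. For the rest of Sec. IV, $A$, $P$ and $D$ without arguments are evaluated at $s$. Define $x=A/(\mu P)$, so that $\mathbb E[m\mid t_1\le s]=x\mu$.

Since $A(t_*)\ge W(t_*)\ge R\tau$, we have $s<t_*$. By monotonicity under tilting, $A'(t)/D'(t)$ is nonincreasing, and hence so is $A(t)/D(t)$. Eq. (7) now gives $A\ge RD$. Concavity of $A(t)$ gives $A/D\ge A/s\ge R^2\tau/2$. Using $P\le\mu D$ and $R\le M$, we obtain

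$$x\mu^2\ge\frac AD\ge\max\Big(R,\frac{R^2\tau}2\Big)\ge\frac{R^2}{2\kappa^2}.\tag{11}$$

Suppose $m$ is not constant, and take $\theta=\ell_0(s)$. The rule $T_\theta$ then has waiting time $s$, and

$$(1-\eta)\mu\le\mu-A\le\theta\le\mu.\tag{12}$$

On $\{t_1\le s\}$, the expected food left at departure is at most $\theta$. Therefore

$$\mathbb EK(T_\theta)\ge A-\mu P=A(1-1/x).\tag{13}$$

*Reward rate.* Eq. (4) with $\sigma=t_1$ gives $\mathbb ET_\theta\le D+P(1+\log2x)$ when $x>1$. By (11), $RP/A=R/(x\mu)\le\kappa\sqrt{2/x}$. Hence, whenever $x>1$ (which excludes constant $m$),

$$\frac R{R_{\rm est}}\le\frac{1+1/\eta+\kappa\sqrt{2/x}\,(1+\log2x)}{1-1/x}.\tag{14}$$

Now take $\eta=1/2$. If $x>3$, Eq. (14) is at most $4.5+3.5\kappa$. If $x\le3$, Eq. (11) gives $R/\mu\le\sqrt6\,\kappa$, and Lemma 2 bounds the ratio by $2+2\sqrt6\,\kappa$. Both bounds are below $5(1+\kappa)$, which proves Theorem 2(a).

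### C. The sharp constant

Fix $c>c_*$ and put $r=R/(c\sqrt\Lambda)$. Suppose that $R_{\rm est}<r$ along a sequence of environments with $\Lambda\to\infty$. We use the preceding construction with $\eta=\Lambda^{-1/4}$ and reach a contradiction by showing that $\mathcal R(T_\theta)>r$.

*Scales.* Lemma 2 gives $\mu\le(1+o(1))r=o(R)$. In particular, $m$ is not constant. By (14), $x$ is bounded, since otherwise $R/R_{\rm est}=o(\sqrt\Lambda)$ along a subsequence. Eq. (11) then gives $\mu\asymp r$. It also gives $x\mu^2\ge R=c\sqrt\Lambda\,r$, so $r\to\infty$. Together with (12), we have

$$\theta\sim\mu\asymp r\to\infty,\qquad P\le\mu s=O(rs),\qquad A=x\mu P=O(r^2s).\tag{15}$$

Travel and initial waiting are negligible on this scale:

$$r(\tau+D)\le\frac rR\Big(\frac1\eta+1\Big)A=o(r^2s).\tag{16}$$

*Food in rich patches.* Let $A_+=\mathbb E[m(1-e^{-ms});\,m>R]$. We claim that

$$A_+\ge(1-o(1))\frac{R^2s}{g\Lambda}=(1-o(1))\frac{c^2}{g}\,r^2s.\tag{17}$$

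For $m\le R$ we have $w(m)=1$. For $m>R$,

$$w(m)-1\le\int_R^m\Big(1-\frac Ru\Big)du=m\,\phi(R/m)\le\min\Big(m,\frac{gm^2}R\Big).$$

Insert this into (7). The constant term contributes $P(t_*)\le\mu D(t_*)=o(RD(t_*))$. Patches with $ms>\sqrt\eta$ contribute at most a further

$$\mathbb E[m;\,ms>\sqrt\eta]\le\frac{A}{1-e^{-\sqrt\eta}}=o(R\tau).$$

For the other patches, $m^2\le(1+o(1))\,m(1-e^{-ms})/s$ uniformly. Thus

$$(1-o(1))\,R\,(\tau+D(t_*))\le(1-e^{-Mt_*})\frac{gA_+}{Rs}.\tag{18}$$

Jensen's inequality gives $D(t)\ge(1-e^{-\mu t})/\mu\ge t/(1+\mu t)$. Put $\delta=\sqrt{\mu/M}$, which tends to zero. If $Mt_*\le1/\delta$, then $D(t_*)\ge t_*/(1+\delta)$. Otherwise $MD(t_*)\ge1/(\delta+\delta^2)\to\infty$. In both cases

$$1-e^{-Mt_*}\le(1+o(1))\big(1-e^{-MD(t_*)}\big)\le(1+o(1))\,\Lambda\,(\tau+D(t_*)),$$

where the last step is the definition (3). Substituting in (18) proves (17).

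*Sorting visits by a second encounter.* Set $v=1/(\eta R)$. Then $s\le v/2$, $Rv\to\infty$, $rv\to0$ and $v\to0$. Split $\{t_1\le s\}$ into the event $B_1$, on which $K(v)=1$, and the event $B_2$, on which $K(v)\ge2$.

The second encounter has rate at most $m$, so $\Pr(B_2)\le vA=o(P)$. Since $A/\theta=O(P)$, Eq. (4) gives

$$\mathbb E[(T_\theta-v)_+;B_2]\le\Pr(B_2)\Big(1+\log_+\frac{A}{\theta\Pr(B_2)}\Big)=o(P).$$

Although $B_2$ costs little time, it contains almost all the food counted in $A_+$:

$$\mathbb E[m;B_2]\ge\big(1-e^{-(R-1)v/2}\big)A_+=(1-o(1))A_+.$$

On $B_1$, the estimate $\tilde\lambda(v)$ equals the constant $\ell_1(v)$. By (2) and concavity of $A(t)$,

$$\ell_1(v)\ge\ell_0(v)-1\ge\mu-A(v)-1\ge\mu-vA/s-1=\mu-o(r).$$

Put $\ell=\max(\ell_1(v),\mu)$. Then $\mathbb E[m;B_1]\ge(\ell-o(r))\Pr(B_1)$. Since $\theta-1\sim\mu$, Eq. (5) gives

$$\mathbb E[(T_\theta-v)_+;B_1]\le\Pr(B_1)\,[\log(\ell/\mu)+o(1)].$$

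*Balancing food against time.* We have $A=\mathbb E[m;B_1]+\mathbb E[m;B_2]$ and $\mathbb ET_\theta\le D+vP+\mathbb E(T_\theta-v)_+$. Combining the estimates above with (13), (15) and (16) yields

$$\mathbb EK(T_\theta)-r(\mathbb ET_\theta+\tau)\ge A_+-\Pr(B_1)\Big[r\log\frac\ell\mu-\ell+\mu\Big]-o(r^2s).$$

If $\mu\ge r$, the bracket is nonpositive because $\ell\ge\mu$. If $u=\mu/r<1$, the bracket is largest at $\ell=r$, where it equals $r(u-1-\log u)$. Since $\Pr(B_1)\le\mu s$, the subtracted term is at most $hr^2s$ in either case. By (17),

$$\mathbb EK(T_\theta)-r(\mathbb ET_\theta+\tau)\ge r^2s\,[c^2/g-h-o(1)]>0.$$

This contradicts $R_{\rm est}<r$ and completes the proof of Theorem 2. ∎

## V. Recovering the loss by evidence accumulation

We now consider the incremental mechanism of Waage [10], a noiseless form of the foraging drift-diffusion model [11]. The forager leaves when

$$y(t)=Rs+K(t)-Rt$$

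first reaches zero. Its two parameters are the waiting time $s$ and the drift, which we have set to $R$. In the *resetting* variant, $y$ is set to $1$ at the first encounter and evolves in the same way afterward. For that variant we allow $s=\infty$.

**Theorem 3.** *For every prior on $\{0,\dots,M\}$ and every $\tau>0$, some $s$ gives the linear accumulator a rate of at least $R/3$. With $s=t_*$, the resetting accumulator has rate at least $R/2$.*

*Food consumed.* Condition on $m=n$ and $t_1<s$, so that $y(t_1)\ge1$ in both variants. Fix an integer $j$ with $R<j<n$, and put $\xi=R/j$. After $t_1$, and while $\lambda(t)\ge j$, the process $\xi^{y(t)}$ has drift

$$\xi^{y}\,[\lambda(\xi-1)+R\log(1/\xi)]\le\xi^y\,[R-j+R\log(j/R)]\le0.$$

It starts at or below $\xi$ and equals $1$ at departure. By optional stopping, the forager leaves with at least $j$ chunks remaining with probability at most $R/j$. Summing over $j$ shows that it eats at least $w(n)$ chunks on average. Hence $\mathbb EK(T)\ge W(s)$ for both variants.

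*Resetting accumulator.* Each chunk adds exactly $1/R$ to the visit, so $\mathbb ET=D(s)+\mathbb EK(T)/R$. For $s=t_*$, Eq. (7) gives

$$\frac1{\mathcal R(T)}\le\frac1R+\frac{\tau+D(t_*)}{W(t_*)}\le\frac2R.$$

*Linear accumulator.* Here $T=s+K(T)/R$, so it suffices to find $s$ with $W(s)\ge R(\tau+s)/2$. Note that $D(t)\ge t/2$ whenever $P(t)\le1/2$. If $P(t_*)\le1/2$, Eq. (7) shows that $t_*$ is finite and that $s=t_*$ works.

Otherwise choose $s<t_*$ with $P(s)=1/2$. Regarded as a function of $P$, the quantity $W-RD$ vanishes at zero and has derivative

$$\frac{\mathbb E[m\,w(m)e^{-mt}]}{\mathbb E[me^{-mt}]}-\frac R{\ell_0(t)}.$$

This is nonincreasing by monotonicity under tilting, so the function is concave. Thus

$$W(s)-RD(s)\ge\frac{P(s)}{P(t_*)}R\tau\ge\frac{R\tau}2,$$

and $D(s)\ge s/2$ finishes the proof. ∎

## VI. Discussion

### A. Summary

We have determined, to leading order, how far the estimator rule can be improved in the depleting model of [2]. Table I collects the results.

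| Environment | Strategy (tuned to the environment) | Worst-case ratio of optimal to achieved rate |
|---|---|---|
| One patch type | Estimator rule | $1$ (classical) |
| Two patch types | Estimator rule, or best loyal rule | $(1+o(1))\log\Lambda$ |
| Three or more types | Estimator rule, or best loyal rule | $(c_*+o(1))\sqrt\Lambda$ |
| Any prior | Linear accumulator | At most $3$ |
| Any prior | Resetting accumulator | At most $2$ |

*Table I. Worst-case performance of departure strategies. Limits are taken as $\Lambda\to\infty$.*

Large losses require both rich patches and fast travel. At $\rho\tau=5$, the value used in Fig. 7 of [2], Lemma 2 bounds the ratio by $2.1$ for every prior. Our examples therefore do not conflict with those simulations. Also, because $c_*$ is small, the leading term of Theorem 2 overtakes that of Theorem 1 only when $\Lambda$ reaches several thousand.

### B. Relation to other work

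**Current rate versus future potential.** The observation that marginal rules can fail is due to Oaten [4] and McNamara [5], and the estimator goes back to Iwasa, Higashi and Yamamura [3]. Dynamic programming gives optimal rules for specified priors [6–9]. Recent work compares count, timer and posterior-based rules in specified environments that must also be learned [12]. Our contribution is the pair of worst-case laws, with the threshold optimized separately in each environment. In our examples the estimator rule loses by staying too long: any threshold that lets a visit begin lies below $\mu$, while $R$ can be far above $\mu$.

**Separate rules for sampling and depletion.** For an empty low patch, Ref. [2] uses a waiting time together with an independent depletion threshold. That strategy need not be loyal, so our lower bounds do not apply to it. The comparison rules in Secs. III A and IV A borrow its two-stage structure.

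**Mechanistic models.** Incremental accumulators are classical [5,10,11], and the log-likelihood ratio for non-depleting binary patches in [2] has the same linear form. Theorem 3 supplies a guarantee for this form over all priors in the depleting model. Its supermartingale is the Lundberg argument of ruin theory [13]. Throughout, we have used the standard device of replacing a rate by food minus priced time [14].

### C. Experimental applications

Section IV A suggests a task with short transits, many empty patches, common middling patches and rare rich ones. A subject using an estimator rule must deplete a recognized middling patch at least until its yield falls to the mean yield of fresh patches. Systematic earlier departure would rule out every loyal strategy based on the correct prior, without any need to fit a threshold.

### D. Model extensions

We assumed a known prior, random search and no returns to depleted patches. The accumulator parameters depend on the environment, and we have not analyzed the cost of learning them. We also do not claim that the constants $2$ and $3$ in Table I are the best possible.
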